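# The Price of Triangle and Monotonicity Inequalities in the Network Pricing Problem with Connected Toll Arcs

Claude

*Autonomous unpublished manuscript*

Heilporn, Labbé, Marcotte, and Savard give each entry-exit pair of a bidirectional highway with $m$ nodes its own toll, and impose Triangle and Monotonicity inequalities to keep these tolls realistic. We ask how much revenue the inequalities can cost. When each commodity is interested in a single entry-exit pair, the worst-case loss factor tends to $4$ for the Triangle inequalities alone and equals $m-1$ for the Monotonicity inequalities alone, yet it is $\Theta(m^{3/2})$ for both together. When commodities choose among several pairs, the joint factor is $\Theta(m^2)$. These polynomial losses require exponentially spread reservation prices, and we determine the order of the joint loss for every spread. We also show that, for arbitrary commodities, charging each trip for its most expensive segment can secure one eighth of the optimal constrained revenue, whereas additive tolls can lose a logarithmic factor. This yields an $8$-approximation algorithm for the constrained problem with one pair per commodity.

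**Keywords:** network pricing; highway pricing; worst-case analysis; combinatorial optimization

## 1. INTRODUCTION

In the network pricing model of Labbé et al. [16], a leader sets tolls and users respond by traveling on cheapest paths. Heilporn et al. [12] study the case where the toll arcs form a highway, and distinguish three variants. Tolls are additive in the Basic NPP (Network Pricing Problem). In the General Complete Toll NPP, every entry-exit pair is priced freely. In the Constrained Complete Toll NPP, a trip may neither cost more than two trips into which it can be split, nor less than a trip that it contains.

The three variants share one formulation. The highway has nodes $1,\dots,m$, and $\mathcal A$ is the set of the $m(m-1)$ toll arcs $(i,j)$ with $i\ne j$. A commodity $k\in\mathcal K$ has a demand $\eta^k$, a toll free path of cost $c^k_{od}$, and a path of fixed cost $c^k_a$ through each $a\in\mathcal A$. Its *reservation price* for $a$ is $v^k_a=c^k_{od}-c^k_a$. Given a set $X\subseteq\mathbb R_+^{\mathcal A}$ of admissible tolls, the optimal revenue is

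$$z_X=\sup_{t\in X,\;x}\ \sum_{k\in\mathcal K}\sum_{a\in\mathcal A}\eta^k t_a x^k_a \tag{1}$$

subject to:

$$x^k\in\arg\max_y\Big\{\sum_{a\in\mathcal A}(v^k_a-t_a)y_a:\ \sum_{a\in\mathcal A}y_a\le 1,\ y\in\{0,1\}^{\mathcal A}\Big\}\qquad\forall k\in\mathcal K. \tag{2}$$

As usual, ties are resolved in favor of the leader.

The complexity and polyhedral structure of these problems are studied in [12, 13]. With additive tolls and one entry-exit pair per commodity, one obtains the highway problem of Guruswami et al. [11], for which Grandoni and Rothvoß [9] give an approximation scheme. Less is known about how the optimal revenues of the variants compare. A uniform toll loses at most a factor equal to the number of toll arcs, and at most a factor logarithmic in the data (Grigoriev et al. [10]; see also [11]). For the cost of the two families of inequalities, the resulting bound $m(m-1)$ is the best we know in terms of the highway alone.

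The closest comparisons concern arbitrary bundles of items. Fiat and Wingarten [8] study revenue gaps between envy-free, multi-envy-free, and item pricing, which are analogues of monotone, constrained, and additive tolls. Chawla, Teng, and Tzamos [6] prove that additive prices are within a logarithmic factor of monotone subadditive prices, and that no family with short descriptions does better in general. Chawla, Deep, Koutris, and Teng [5] show that additive and uniform prices can both lose a logarithmic factor on a laminar family. Wu et al. [17] obtain a guarantee logarithmic in the range of values for a related arbitrage-free pricing problem.

Our purpose is to determine what the leader gives up by making highway tolls realistic. Section 2 defines the toll structures. Section 3 shows that, with one entry-exit pair per commodity, the Triangle inequalities cost a factor of at most $4$ and the Monotonicity inequalities a factor of at most $m-1$. The first bound is asymptotically tight and the second is exact. One might then expect a linear loss when both families are imposed. Our main result, in Section 4, is that the correct order is $m^{3/2}$, and that it rises to $m^2$ when commodities choose their entry and exit. In Section 5, we show that the logarithmic barrier of [6] does not apply to highways: a structure with one parameter per segment and direction is always within a factor $8$ of the Constrained optimum.

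## 2. TOLL STRUCTURES AND THEIR REVENUES

We assume that $m\ge4$. We write $t(i,j)$ for the toll on $(i,j)$, and set $t(i,i)=0$. An arc $(i,j)$ is *forward* if $i<j$, and *elementary* if $|i-j|=1$. Each arc is identified with the set of elementary arcs that it traverses, in its own direction. The Triangle and Monotonicity inequalities of [12] are then

$$t(i,j)\le t(i,l)+t(l,j)\qquad\forall i,j,l \tag{3}$$

and

$$t_b\le t_a\qquad\forall a,b\in\mathcal A:\ b\subseteq a. \tag{4}$$

We consider the following sets of nonnegative tolls:

- $G$ contains all tolls (**General Complete Toll NPP**).
- $T$ is defined by (3), and $M$ is defined by (4).
- $C=T\cap M$ (**Constrained Complete Toll NPP**).
- $B$ contains the additive tolls $t_a=\sum_{e\in a}w_e$ with $w\ge0$ (**Basic NPP**).
- $U$ contains the **bottleneck tolls** $t_a=\max_{e\in a}w_e$ with $w\ge0$.

Every elementary arc of $(i,j)$ belongs to $(i,l)$ or to $(l,j)$. Hence $B\subseteq C$ and $U\subseteq C$. Uniform tolls belong to $U$.

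Let $\pi^k(t)$ be the toll paid by one unit of commodity $k$ under $t$, and let $v^k=\max_a v^k_a$. Commodities with $v^k\le0$ never pay and are discarded. The *spread* of an instance is $\max_k v^k/\min_k v^k$.

In a *single trip* instance, each commodity $k$ has exactly one arc $a$ with $v^k_a>0$. It pays $t_a$ if $t_a\le v^k$, and nothing otherwise.

The following bounds are standard (see [10, 11]). We include the short proof.

**Proposition 1 (Uniform tolls).** *Every instance of spread $\Delta$ satisfies $z_G\le\min\{m(m-1),\,1+\ln\Delta\}\,z_U$.*

**Proof.** Given $t\in G$, let $a$ be the arc that generates the most revenue. Under the uniform toll $t_a$, all former users of $a$ still pay $t_a$. This gives the first bound.

Next, scale prices so that $1\le v^k\le\Delta$. Draw a uniform toll $\tau$ with mass $1/(1+\ln\Delta)$ at $1$ and density $1/(\tau(1+\ln\Delta))$ on $(1,\Delta]$. Commodity $k$ pays $v^k/(1+\ln\Delta)$ in expectation, and $z_G\le\sum_k\eta^kv^k$. ■

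Our lower bounds use a common device. Fix $Q>1$. A commodity *of level $\lambda$* has demand $Q^{-\lambda}$ and a toll free path of cost $Q^\lambda$. It has free access to a set $I$ of entries and from a set $J$ of exits, whereas its other access arcs cost more than $Q^\lambda$. The highway has no fixed cost.

The reservation price of this commodity is thus $Q^\lambda$ on $I\times J$ and negative elsewhere, and it yields a revenue of at most $1$. We say that it is *placed on* $(i,j)$ if $I=\{i\}$ and $J=\{j\}$. When $Q$ is an integer, all data can be made integral by scaling the demands.

For any finite sequence $s_0\ge s_1\ge\dots\ge0$, we have

$$\sum_{\lambda:\ s_\lambda\le Q^\lambda}s_\lambda Q^{-\lambda}\le\frac{Q}{Q-1}. \tag{5}$$

Indeed, if $\mu$ is the first index in the sum, the term of index $\lambda$ is at most $s_\mu Q^{-\lambda}\le Q^{\mu-\lambda}$.

## 3. A SINGLE FAMILY OF INEQUALITIES

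### 3.1. Triangle Inequalities

The upper bound uses a random bipartition, as Balcan and Blum [2] do for vertex pricing.

**Proposition 2.** *Every instance satisfies $z_G\le4z_T$.*

**Proof.** Let $t\in G$. Declare each node to be a source or a sink, independently and with equal probabilities. Set $t'_a=t_a$ if $a$ goes from a source to a sink, and $t'_a=\max_bt_b$ otherwise. Of two arcs $(i,l)$ and $(l,j)$, at least one receives the toll $\max_b t_b$. Hence $t'\in T$.

Suppose that commodity $k$ uses $a$ under $t$. With probability at least $1/4$, we have $t'_a=t_a$. As $t'\ge t$, arc $a$ then remains optimal for $k$, and $\pi^k(t')\ge t_a$. The result follows by taking expectations. ■

To show that the constant is tight, we use two standard tools. An ordered pair $(X,Y)$ of disjoint node sets is *$\gamma$-regular* in a digraph if the density of arcs from $X'$ to $Y'$ is within $\gamma$ of that from $X$ to $Y$, for all $X'\subseteq X$ and $Y'\subseteq Y$ with $|X'|\ge\gamma|X|$ and $|Y'|\ge\gamma|Y|$.

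- **Regularity lemma**, in its directed, many-color form (see [1, 15]). For all $\gamma>0$ and $\Lambda$, there is a number $\kappa_0$ with the following property. Given $\Lambda$ digraphs on the same $m\ge\kappa_0$ nodes, the nodes can be partitioned into $\kappa$ classes whose sizes differ by at most one, with $1/\gamma\le\kappa\le\kappa_0$, so that all but at most $\gamma\kappa^2$ ordered pairs of distinct classes are $\gamma$-regular in every digraph.
- **Counting lemma** (see [18, Section 2.6]). Assign a class to each vertex of an oriented cycle of length $3$, $4$, or $5$, repetitions being allowed. Assign to each of its arcs a digraph in which the corresponding pair of classes is $\gamma$-regular with density at least $\delta$. If $\gamma<\delta^5/5$, one can choose for each vertex a node of its class so that all arcs are present in their assigned digraphs.

**Proposition 3.** *As $m\to\infty$, the supremum of $z_G/z_T$ over single trip instances on the bidirectional highway tends to $4$.*

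**Proof.** Fix an integer $\Lambda$, a number $\delta\in(0,1)$, and $0<\gamma<\delta^5/5$. Give each arc an independent uniform level in $\{1,\dots,\Lambda\}$. By Hoeffding's inequality and a union bound, for large $m$ there is an outcome with the following property: for all disjoint node sets $X,Y$, at most $|X||Y|/\Lambda+m^{5/3}$ arcs of any given level go from $X$ to $Y$. Fix such an outcome, take $Q=m$, and place on each arc one commodity of its level. Then $z_G=m(m-1)$.

Let $t\in T$, and let $F_\lambda$ be the set of arcs $a$ of level $\lambda$ with $4Q^{\lambda-1}<t_a\le Q^\lambda$. Every other arc yields at most $4/Q$, so the revenue is at most $\sum_\lambda|F_\lambda|+4m$. Moreover, (3) implies:

(∗) The tail of an arc of $F_\lambda$ is not joined to its head by a walk of at most four arcs of $F_1\cup\dots\cup F_{\lambda-1}$.

Apply the regularity lemma to $F_1,\dots,F_\Lambda$. Call an ordered pair of classes *$\lambda$-dense* if it is $\gamma$-regular in all these digraphs and has density at least $\delta$ in $F_\lambda$. Let $D_\lambda$ be the digraph on the classes formed by the pairs that are both $\lambda$-dense and $\mu$-dense for some $\mu<\lambda$.

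By (∗) and the counting lemma, $D_\lambda$ cannot contain an arc $(X,Y)$ together with a walk of length $2$, $3$, or $4$ from $X$ to $Y$. These three lengths exclude, respectively, transitive triangles, pairs of opposite arcs, and directed triangles. Thus $D_\lambda$ is an orientation of a triangle-free graph, and it has at most $\kappa^2/4$ arcs by Mantel's theorem.

A pair can be $\lambda$-dense without belonging to $D_\lambda$ for only one value of $\lambda$. The number of $\lambda$-dense pairs, summed over $\lambda$, is therefore at most $\Lambda\kappa^2/4+\kappa^2$. Each of them contains at most $(1+o(1))m^2/(\Lambda\kappa^2)$ arcs of $F_\lambda$. The other arcs of $F_\lambda$ lie inside a class, in an irregular pair, or in a pair of density less than $\delta$. Consequently,

$$z_T\le\Big(\frac14+\frac1\Lambda+2\gamma+\Lambda\delta+o(1)\Big)m^2.$$

Choosing $\Lambda$ large and then $\delta$ small gives the lower bound. Proposition 2 gives the upper bound. ■

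### 3.2. Monotonicity Inequalities

**Proposition 4.** *The supremum of $z_G/z_M$ over single trip instances with $m$ nodes is $m-1$.*

**Proof.** Let $t\in G$ and $\ell\in\{1,\dots,m-1\}$. Keep the tolls of the arcs with $|i-j|=\ell$. Set the tolls of shorter arcs to $0$, and those of longer arcs to $\max_bt_b$. The resulting vector satisfies (4) and retains the revenue from the arcs of length $\ell$. Taking the best $\ell$ gives $z_G\le(m-1)z_M$.

Conversely, place a commodity of level $\lambda$ on $(1,m-\lambda)$ for $\lambda=0,\dots,m-2$. Then $z_G=m-1$, whereas (4) and (5) give $z_M\le Q/(Q-1)$. Let $Q\to\infty$. ■

We show next that the joint cost of the two families can far exceed the product of their separate costs.

## 4. BOTH FAMILIES OF INEQUALITIES

### 4.1. Single Trip Commodities

The forward arcs that cross the middle of the highway form a grid, indexed by their entry and their exit. The upper bound rests on a statement of Erdős–Szekeres type for this grid. We use Dilworth's theorem [7]: a finite partial order in which every antichain has at most $s$ elements can be partitioned into at most $s$ chains.

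Let $\prec$ be a total order on the cells $(x,y)$ of $\{1,\dots,p\}\times\{1,\dots,q\}$. A set of cells is an *$x$-chain* if the coordinate $x$ increases strictly along $\prec$. It is an *$x$-antichain* if $x$ is nonincreasing along $\prec$. These are the chains and antichains of the partial order in which one cell precedes another when it is smaller both in $x$ and in $\prec$. We define $y$-chains and $y$-antichains in the same way.

**Proposition 5 (Grid decomposition).** *For every total order $\prec$, the grid can be partitioned into at most $2\sqrt{pq(p+q)}$ sets, each of which is an $x$-chain or a $y$-chain.*

**Proof.** Let $s=\sqrt{pq(p+q)}$. Remove $x$-antichains of more than $s$ cells as long as possible. At most $pq/s$ sets are removed, and the remaining cells can be partitioned into at most $s$ $x$-chains.

Now consider a $y$-antichain contained in one of the removed sets. Along $\prec$, both of its coordinates are nonincreasing. As its cells are distinct, $x+y$ decreases strictly, so it has fewer than $p+q$ cells. Each removed set can therefore be partitioned into fewer than $p+q$ $y$-chains. The total number of chains is at most $s+pq(p+q)/s=2s$. ■

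**Proposition 6 (Additive interpolation).** *For every $t\in G$, there is a family of at most $2m^{3/2}$ additive toll vectors such that, on each arc, at least one of them coincides with $t$. Consequently, every single trip instance satisfies*

$$z_G\le2m^{3/2}z_B\le2m^{3/2}z_C. \tag{6}$$

**Proof.** The two directions use disjoint elementary arcs, so families constructed for them can be merged member by member. It thus suffices to treat forward arcs. We use induction on the number of nodes. With at most three nodes, one vector per arc is enough.

For $m\ge4$, let $p=\lfloor m/2\rfloor$ and $q=m-p$. Associate the arc $(p+1-x,\,p+y)$ with the cell $(x,y)$. Order the cells by nondecreasing toll, breaking ties arbitrarily. Proposition 5 partitions these arcs into at most $2\sqrt{pqm}\le m^{3/2}$ chains.

Consider an $x$-chain with coordinates $x_1<\dots<x_r$ and tolls $\tau_1\le\dots\le\tau_r$, and let $\tau_0=0$. For each $l$, put the weight $\tau_l-\tau_{l-1}$ on the elementary arc $(p+1-x_l,\,p+2-x_l)$. All other weights are zero. The $l$th arc of the chain contains exactly the first $l$ of these elementary arcs, so its additive toll is $\tau_l$. A $y$-chain is treated in the same way, with the elementary arcs $(p+y_l-1,\,p+y_l)$.

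The remaining forward arcs lie within $\{1,\dots,p\}$ or within $\{p+1,\dots,m\}$. These halves have no elementary arc in common. Their families can therefore be merged into one family of at most $2q^{3/2}$ vectors. As $q\le3m/5$ and $2(3/5)^{3/2}<1$, the total is at most $2m^{3/2}$.

Finally, the payment of a single trip commodity depends only on the toll of its own arc. The revenues of the vectors in the family thus add up to at least the revenue of $t$, which proves (6). ■

The matching instances are built so that their arcs split into a few $x$-antichains and, at the same time, into a few $y$-antichains.

**Proposition 7.** *Let $f$ be a positive integer with $3f^2\le m$, and let $Q>1$. There is a single trip instance of spread $Q^{f^3-1}$, with all commodities placed on forward arcs, such that*

$$z_G=f^4\qquad\text{and}\qquad z_C\le\frac{2fQ}{Q-1}. \tag{7}$$

**Proof.** Let $h=f^2+f$. For $u\in\{0,\dots,f^2-1\}$ and $\alpha,\beta\in\{0,\dots,f-1\}$, define

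$$x=f^2-u+\alpha,\qquad y=f^2-u+f\beta,\qquad\lambda=fu+\big((\alpha+\beta)\bmod f\big). \tag{8}$$

Place a commodity of level $\lambda$ on the arc $(h-x,\,h+y)$. Note that $1\le h-x<h<h+y\le3f^2$. The difference $x-y=\alpha-f\beta$ determines $\alpha$ and $\beta$, and $x$ then determines $u$. Hence the $f^4$ arcs are distinct, and $z_G=f^4$.

Let $t\in C$, and set $L(x)=t(h-x,h)$ and $R(y)=t(h,h+y)$. By (4), both functions are nondecreasing. By (3) and (4),

$$\max\{L(x),R(y)\}\le t(h-x,h+y)\le L(x)+R(y).$$

The revenue of $t$ is therefore at most

$$\sum_{(u,\alpha,\beta):\ L(x)\le Q^\lambda}L(x)\,Q^{-\lambda}\ +\sum_{(u,\alpha,\beta):\ R(y)\le Q^\lambda}R(y)\,Q^{-\lambda}. \tag{9}$$

Fix $\alpha$. The map $(u,\beta)\mapsto\lambda$ is a bijection onto $\{0,\dots,f^3-1\}$, and $x=f^2-\lfloor\lambda/f\rfloor+\alpha$. Thus $L(x)$ is a nonincreasing function of $\lambda$. By (5), this value of $\alpha$ contributes at most $Q/(Q-1)$ to the first sum.

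Now fix $\beta$. The map $(u,\alpha)\mapsto\lambda$ is a bijection onto the same set, and $y=f^2-\lfloor\lambda/f\rfloor+f\beta$. Thus this value of $\beta$ contributes at most $Q/(Q-1)$ to the second sum. Adding the $2f$ bounds gives (7). ■

**Corollary 1.** *Over single trip instances with $m$ nodes, the suprema of $z_G/z_C$ and of $z_G/z_B$ both lie between $\frac12\lfloor\sqrt{m/3}\rfloor^3$ and $2m^{3/2}$. Over those of spread at most $\Delta$, the supremum of $z_G/z_C$ is*

$$\Theta\big(\min\{m^{3/2},\,1+\ln\Delta\}\big). \tag{10}$$

**Proof.** The upper bounds are Propositions 1 and 6. For the first lower bound, take $f=\lfloor\sqrt{m/3}\rfloor$ in Proposition 7 and let $Q\to\infty$.

For the second, let $\phi=\min\{\sqrt{m/3},\,(1+\log_2\Delta)^{1/3}\}\ge1$, and take $Q=2$ and $f=\lfloor\phi\rfloor$. The spread is at most $\Delta$, and the ratio is at least $f^3/4\ge\phi^3/32$. ■

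Together with Proposition 4, this shows that $z_M/z_C$ is unbounded. The Triangle inequalities cost a constant factor on their own, but not once the Monotonicity inequalities are in place.

### 4.2. Arbitrary Commodities

Proposition 6 reproduces some tolls at the expense of lowering others. A commodity that can choose its entry and exit may exploit this, and the loss is then of a higher order.

**Proposition 8.** *Let $N$ be an integer with $1\le N\le\lfloor(m-2)^2/4\rfloor$, and let $Q>1$. There is an instance of spread $Q^{N-1}$, with two usable entries and two usable exits per commodity, such that $z_G=N$ and $z_M\le Q/(Q-1)$.*

**Proof.** Let $h=\lfloor m/2\rfloor$. There are $\lfloor(m-2)^2/4\rfloor$ arcs $(i,j)$ with $i<h$ and $j>h+1$. Choose $N$ of them, say $(i_\lambda,j_\lambda)$ for $\lambda=0,\dots,N-1$. For each $\lambda$, create a commodity of level $\lambda$ with entries $\{i_\lambda,h\}$ and exits $\{h+1,j_\lambda\}$.

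Set the toll of $(i_\lambda,j_\lambda)$ to $Q^\lambda$, and all other tolls to $Q^N$. Every commodity then pays its reservation price, so $z_G=N$.

Under (4), the arc $(h,h+1)$ is a cheapest one among the four arcs available to a commodity. Every commodity thus pays $t(h,h+1)$ or nothing. Applying (5) to a constant sequence bounds the revenue by $Q/(Q-1)$. ■

**Corollary 2.** *Over all instances with $m$ nodes and spread at most $\Delta$, the suprema of $z_G/z_M$ and of $z_G/z_C$ are both $\Theta(\min\{m^2,\,1+\ln\Delta\})$.*

**Proof.** As $U\subseteq C\subseteq M$, Proposition 1 gives the upper bounds. For the lower bounds, take $Q=2$ and $N=\min\{\lfloor(m-2)^2/4\rfloor,\,\lfloor1+\log_2\Delta\rfloor\}$ in Proposition 8. ■

We now take the two families of inequalities as given, and ask whether the leader needs a full table of tolls.

## 5. BOTTLENECK TOLLS

### 5.1. A Constant Revenue Guarantee

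Additive tolls are the natural candidates for a simple structure, but the worst case of $z_C/z_B$ is $\Theta(\log m)$. The upper bound is due to Chawla et al. [6] and is recalled after Proposition 9.

The lower bound comes from a nested family of the kind used in [5]. Take $2^d$ consecutive forward elementary arcs, with $d=\lfloor\log_2(m-1)\rfloor$. On each dyadic block $a$ of these arcs, place a commodity with reservation price $1$ and demand $|a|$. The uniform toll $1$ yields $(d+1)2^d$. Under an additive toll $t$, the blocks inside a maximal block $a$ with $t_a\le1$ yield at most $2|a|t_a\le2|a|$. These maximal blocks are disjoint, so $z_B\le2^{d+1}$.

Bottleneck tolls have as many parameters as additive tolls, but avoid this loss. The first ingredient of the proof is the scaling argument of [6, Lemma 3.1]. We state it in a form that needs an upper estimate only on the arc used by the commodity.

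**Proposition 9 (Random scaling, after [6]).** *Let $t'\ge t$ be toll vectors, let $H>1$, and let $\theta$ have density $1/(\theta\ln H)$ on $[1/H,1]$. If commodity $k$ uses arc $a$ under $t$, then*

$$\mathbb E\,\pi^k(\theta t')\ge\frac{\max\{0,\ t_a-t'_a/H\}}{\ln H}. \tag{11}$$

**Proof.** The surplus $\sigma(\theta)=\max\{0,\max_b(v^k_b-\theta t'_b)\}$ is nonincreasing and piecewise linear. Away from its breakpoints, $\pi^k(\theta t')=-\theta\sigma'(\theta)$. The expected payment is therefore $(\sigma(1/H)-\sigma(1))/\ln H$, which is nonnegative.

Since $t'\ge t$ and $a$ is optimal under $t$, we have $\sigma(1)\le v^k_a-t_a$. We also have $\sigma(1/H)\ge v^k_a-t'_a/H$. The result follows. ■

For $t\in C$, the additive toll $t'_a=\sum_{e\in a}t_e$ satisfies $t\le t'\le(m-1)t$. Taking $H=2(m-1)$ recovers the bound $z_C\le2\ln(2m-2)\,z_B$ of [6].

The second ingredient is a random partition of the highway, in the spirit of the low-diameter decompositions of Klein et al. [14] and Bartal [3]. The Monotonicity inequalities make its constant independent of $m$.

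**Proposition 10 (Random cuts).** *Let $t\in C$ and $\rho>0$. There is a random set $S_\rho$ of elementary arcs such that:*

*i. every arc $a$ with $t_a\ge2\rho$ always meets $S_\rho$;*

*ii. every arc $a$ meets $S_\rho$ with probability at most $2t_a/\rho$.*

**Proof.** We treat the forward direction, the other being symmetric. Set $u_1=1$. Given $u_r$, stop if $t(u_r,m)<\rho$. Otherwise, let $u'_r$ be the first node after $u_r$ with $t(u_r,u'_r)\ge\rho$, call the arc $(u_r,u'_r)$ the $r$th *window*, and set

$$u_{r+1}=\max\{u_r+1,\ u'_r-1\}.$$

For each window, draw $\xi$ uniformly in $(0,\rho]$. Add to $S_\rho$ the unique elementary arc $(l,l+1)$ of the window such that $t(u_r,l)<\xi\le t(u_r,l+1)$.

i. It suffices to show that a forward arc $(i,j)$ containing no window has a toll less than $2\rho$. If all nodes $u_r$ precede $i$, this follows from (4) and the stopping rule.

Otherwise, let $r$ be the first index with $u_r\ge i$. We claim that $t(i,u_r)<\rho$. This is clear if $u_r=i$. If not, then $u_{r-1}<i<u_r$, which forces $u_r=u'_{r-1}-1$. Hence $t(i,u_r)\le t(u_{r-1},u'_{r-1}-1)<\rho$.

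If $j\le u_r$, we conclude by (4). If $j>u_r$, then $t(u_r,j)<\rho$, since otherwise $(i,j)$ would contain the $r$th window. We then conclude by (3).

ii. Let $a=(i,j)$. We may assume that $t_a<\rho$, so that $a$ contains no window. Suppose that $a$ shares an elementary arc with windows $r$ and $r'\ge r+2$. Then

$$i\le u'_r-1\le u_{r+1}\qquad\text{and}\qquad j\ge u_{r+2}+1\ge u'_{r+1},$$

so $a$ contains window $r+1$, a contradiction. Thus $a$ meets at most two windows.

Let $(i',j')$ be the intersection of $a$ with such a window $r$. The elementary arc drawn from that window lies in $a$ with probability at most

$$\frac{t(u_r,j')-t(u_r,i')}{\rho}\le\frac{t(i',j')}{\rho}\le\frac{t_a}{\rho},$$

by (3) and (4). A union bound completes the proof. ■

**Proposition 11 (Bottleneck tolls).** *For every $t\in C$, there is a random bottleneck toll $\hat t$, whose distribution depends only on $t$, such that $\mathbb E\,\pi^k(\hat t)\ge\pi^k(t)/8$ for every commodity $k$. In particular, every instance satisfies $z_C\le8z_U$.*

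**Proof.** For each arc with $t_a>0$, let $\rho_a$ be the integer power of two such that $2\rho_a\le t_a<4\rho_a$. For each of the finitely many values $\rho$ obtained in this way, draw a set $S_\rho$ as in Proposition 10. Define

$$w_e=\max\{4\rho:\ e\in S_\rho\},\qquad t'_a=\max_{e\in a}w_e,$$

with $w_e=0$ if $e$ belongs to none of the sets. By property i, we always have $t'\ge t$. By property ii, for every $s>0$,

$$\Pr[t'_a>s]\le\sum_{l\in\mathbb Z:\ 2^l>s/4}\frac{2t_a}{2^l}\le\frac{16\,t_a}{s}.$$

It follows that

$$\mathbb E\min\{t'_a,128\,t_a\}\le\int_0^{128t_a}\min\{1,16t_a/s\}\,ds=16(1+\ln8)\,t_a. \tag{12}$$

Let $\hat t=\theta t'$, where $\theta$ is drawn independently as in Proposition 9 with $H=128$. A commodity that uses no toll arc under $t$ needs no argument. If $k$ uses $a$ under $t$, then (11) and (12) give

$$\mathbb E\,\pi^k(\hat t)\ge\frac{t_a-\frac1{128}\mathbb E\min\{t'_a,128\,t_a\}}{\ln128}\ge\frac{7-3\ln2}{56\ln2}\,t_a\ge\frac{t_a}8.$$

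The last inequality holds because $\ln2<0.7$. ■

### 5.2. Complexity and Approximation for Single Trip Instances

The hardness proofs in [12] use commodities with several possible trips. We first check that the Constrained problem remains hard without them. The reduction is a simple one, in the spirit of that of Briest and Krysta [4] for additive tolls.

**Proposition 12.** *The Constrained Complete Toll NPP is $\mathcal{NP}$-hard on single trip instances.*

**Proof.** Consider an instance of Subset Sum with positive integers $s_1,\dots,s_r$ and target $s$. Let $m=r+1$, $V=r+s$, and $N=V+1$. On the $e$th forward elementary arc, place two commodities: one with reservation price $1$ and demand $Ns_e$, and one with reservation price $1+s_e$ and demand $N-1$. On $(1,m)$, place a commodity with reservation price $V$ and demand $2$.

Let $g_e(\tau)$ be the revenue from the $e$th elementary arc at toll $\tau$, and let $W=N\sum_e(1+s_e)$. We always have $g_e(\tau)\le N(1+s_e)$. For $\tau\le V$, we even have $g_e(\tau)+\tau\le N(1+s_e)$, with equality exactly when $\tau\in\{1,1+s_e\}$.

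Let $t\in C$. If $t(1,m)>V$, the revenue is at most $W$. Otherwise, $t_e\le V$ by (4) and $t(1,m)\le\sum_et_e$ by (3). The revenue is then

$$\sum_eg_e(t_e)+2t(1,m)\le\sum_e\big(g_e(t_e)+t_e\big)+t(1,m)\le W+V.$$

Equality forces $t_e\in\{1,1+s_e\}$ for all $e$ and $\sum_et_e=V$, which gives a subset of sum $s$. Conversely, such a subset defines an additive toll of revenue $W+V$. ■

**Corollary 3.** *On single trip instances, an optimal bottleneck toll can be computed in polynomial time. It is an $8$-approximate solution of the Constrained Complete Toll NPP.*

**Proof.** The two directions are independent, so we consider the forward one. Let $\mathcal V$ consist of the numbers $v^k$ and one larger number. Cap each weight $w_e$ at $\max\mathcal V$ and round it up to the nearest element of $\mathcal V$. No payment decreases, so the weights may be taken in $\mathcal V$.

For $i\le j$ and $g\in\mathcal V$, let $\Phi(i,j,g)$ be the best revenue from the commodities whose arcs lie between nodes $i$ and $j$, when all weights there are at most $g$. Let $D(i,l,j,g)$ be the total demand of the commodities with $v^k\ge g$ whose arc $(i',j')$ satisfies $i\le i'\le l<j'\le j$. Then $\Phi(i,i,g)=0$. Branching on the position and value of a largest weight gives

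$$\Phi(i,j,g)=\max_{\substack{i\le l<j\\ g'\in\mathcal V,\ g'\le g}}\big\{g'D(i,l,j,g')+\Phi(i,l,g')+\Phi(l+1,j,g')\big\}. \tag{13}$$

This recursion has $O(m^2|\mathcal K|)$ states, and the optimal value is $\Phi(1,m,\max\mathcal V)$. The guarantee follows from $U\subseteq C$ and Proposition 11. ■

## 6. CONCLUSION

The table gathers the worst-case revenue ratios for a bidirectional highway with $m$ nodes and unrestricted spread.

| Restriction | Ratio | Single trip instances | All instances |
|---|---|---|---|
| Triangle | $z_G/z_T$ | $4-o(1)$ | $4-o(1)$ |
| Monotonicity | $z_G/z_M$ | $m-1$ | $\Theta(m^2)$ |
| Both families | $z_G/z_C$ | $\Theta(m^{3/2})$ | $\Theta(m^2)$ |
| From Constrained to bottleneck | $z_C/z_U$ | at most $8$ | at most $8$ |

Corollaries 1 and 2 also show that the logarithmic guarantee of a uniform toll has the right order, even among all constrained tolls, until it reaches $m^{3/2}$ or $m^2$, respectively. Once the inequalities are imposed, $2(m-1)$ parameters suffice to earn a constant share of the optimal revenue.

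We have not determined the leading constant in Corollary 1, and we do not claim that the factor $8$ is best possible. We also leave open whether the single trip Constrained problem has an approximation scheme, as its additive counterpart does [9].
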